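# A Restart Rule for the DeepWalk Matrix of a Growing Network, with Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal embedding methods based on NetMF recompute their target matrix from time to time. We ask how often this is necessary when an undirected network grows to $N$ edges by unit insertions in arbitrary order. The task is to keep a $p\times q$ block of the logged DeepWalk matrix within a fixed root-mean-square error.

For DeepWalk's uniform filter and $p,q\le N^{1-\Omega(1)}$, we determine the worst-case number of restarts, up to a factor $N^{o(1)}$, in two ranges of the window size $T$. It is $N/\max(p,q,\sqrt N)$ when $4\le T=o(\log N)$. It is $N/\sqrt{pq}$ when $T=\omega(\log N)$ and $T=N^{o(1)}$.

The second value is attained by a deterministic online rule. The rule works for every non-negative filter, certifies the current error, and uses $O(1)$ operations per event between restarts. All our lower bounds use simple graphs. For long windows, graphs of bounded degree come within $N^\eta$ of the upper bound for any fixed $\eta>0$.

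# Chapter 1. Introduction

A network embedding represents each node by a short vector. DeepWalk [2] learns these vectors from random walks. Qiu et al. [3] identified the matrix that it implicitly factorises: the element-wise logarithm of a polynomial in the transition matrix. Their method, NetMF, factorises a truncated form of this logarithm directly. When edges keep arriving, any computed copy of the matrix eventually becomes stale.

Earlier work on this difficulty falls into two groups. The first updates a low-rank factorisation and occasionally rebuilds it. Li's ATNMF [1] does this for NetMF. Its error bound grows with the number of events, and it rebuilds on request or after a fixed number of steps. TIMERS [4] chooses restart times from the perturbation of the matrix being factorised, but for the DeepWalk matrix this perturbation can be dense. Recent papers study refresh strategies for incremental SVD [5], eigenspace tracking [6], and the recourse of low-rank approximations [7].

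The second group maintains random-walk probabilities. Incremental PageRank is cheap when edges arrive in random order [8], although the same method can be expensive in adversarial order [9]. Local updates maintain personalised PageRank [10], and have been used to embed selected nodes [11]. The work closest to our lower bounds is that of Jayaram et al. [12]. They prove lower bounds for explicitly maintaining PageRank in directed graphs, and obtain polylogarithmic update time for global PageRank in undirected graphs.

## 1.1 Motivation

Li [1] asks for error bounds that indicate when a restart is needed, and argues that long walks buy expressiveness at the price of stability. Three questions follow. Can the drift of the true logged matrix be certified without recomputing it? How many restarts are unavoidable? Do long windows really make the matrix less stable? To our knowledge, the worst-case number of restarts has not been determined before.

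## 1.2 Contributions and Structure

We consider a block of the matrix with $p$ rows and $q$ columns. This includes a single link score, the row of one node, and the whole matrix. Let $R^*$ be the largest number of restarts that a stream with $N$ edges can force at accuracy $\varepsilon$. Chapter 2 gives the precise definitions.

**Theorem 1 (Restart Law).** *Fix $\varepsilon\in(0,1]$, $\eta_0\in(0,1)$ and the number of negative samples. Use the uniform filter, and let $N\to\infty$ with $p,q\le N^{1-\eta_0}$. Then*

$$
\boxed{R^*=\begin{cases}\dfrac{N^{1\pm o(1)}}{\max(p,q,\sqrt N)}, & 4\le T=o(\log N),\\[3mm] \dfrac{N^{1\pm o(1)}}{\sqrt{pq}}, & T=\omega(\log N)\text{ and }T=N^{o(1)}.\end{cases}}
$$

*The upper bounds hold for every non-negative filter and allow repeated edges. The lower bounds use simple graphs.*

Thus the price of long walks is real, and it appears around $T=\log N$. It falls on small or thin blocks. With long windows, one link score can switch on and off $N^{1-o(1)}$ times although no edge is ever removed. In contrast, the whole matrix of an $n$-node network needs $\Theta(N/n)$ restarts in the worst case, for every fixed $T\ge4$, fixed $\varepsilon\le 1/3$, and $n\le N\le n^2/100$.

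Chapter 3 presents the restart rule. Chapter 4 treats short windows, and Chapter 5 proves the lower bound for long windows. Chapter 6 deduces Theorem 1 and two corollaries. Chapter 7 lists what remains open.

# Chapter 2. Background

In this chapter, we define the stream model, the target matrix and the restart number. Logarithms are natural unless a base is shown.

## 2.1 Growing Networks

**Definition 1 (Stream).** *A stream is a sequence $G_0,G_1,\dots$ of undirected multigraphs without loops. The graph $G_t$ arises from $G_{t-1}$ by adding one edge $\{u_t,v_t\}$. A new node may arrive with its first edge. The final number of edges, including those of $G_0$, is $N$.*

Write $A_t$ for the adjacency matrix, $d_t(u)$ for the degrees, $D_t$ for the degree matrix, and $P_t=D_t^{-1}A_t$. The volume is $\mathrm{vol}_t=\sum_u d_t(u)\le 2N$. At nodes that have not yet arrived, we set $1/d_t(u)=0$.

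We fix sets $X$ and $Y$ of nodes that have positive degree in $G_0$, with $|X|=p$ and $|Y|=q$.

## 2.2 The DeepWalk Matrix

Following [1], a *filter* consists of weights $w_1,\dots,w_T\ge0$ that sum to one. DeepWalk uses the uniform filter $w_r=1/T$. For $b\ge1$ negative samples, define

$$
K_t^{(r)}=P_t^rD_t^{-1},\qquad K_t=\sum_{r=1}^T w_rK_t^{(r)},\qquad M_t=\frac{\mathrm{vol}_t}{b}K_t,\qquad L_t=\log^\circ\max(M_t,1).
$$

The last operation is element-wise. No spectral truncation is made.

Give a walk $v_0,\dots,v_r$ the *weight* $\prod_{j=0}^r 1/d_t(v_j)$, and treat parallel edges as distinct. Then $K_t^{(r)}(x,y)$ is the total weight of the walks of length $r$ from $x$ to $y$. Joining two walks by an edge multiplies their weights. The matrix $K_t^{(r)}$ is symmetric, and

$$
K_t^{(r)}(x,y)=\frac{P_t^r(x,y)}{d_t(y)},\qquad \sum_y K_t^{(r)}(x,y)\le1,\qquad 0\le L_t(x,y)\le\log(2N).\tag{2.1}
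$$

## 2.3 The Restart Number

For a matrix $F$, let

$$
\|F\|_{X,Y}=\Big(\frac1{pq}\sum_{x\in X,\,y\in Y}F(x,y)^2\Big)^{1/2}.
$$

**Definition 2 (Restart Number).** *$R_\varepsilon(X,Y)$ is the least number of intervals into which time can be divided so that, on each interval, a single matrix $F$ satisfies $\|L_t-F\|_{X,Y}\le\varepsilon$ throughout.*

We always take $0<\varepsilon\le1$. The quantity $R^*$ is the maximum of $R_\varepsilon(X,Y)$ over all streams and sets with the given $N,p,q$. The definition permits knowledge of the future, so our lower bounds also apply to offline schedules.

A stream has $R$ *switches* if there are times $s_1<t_1<\dots<s_R<t_R$ such that

$$
L_{s_i}(x,y)-L_{t_i}(x,y)\ge3\qquad\text{for all }i,\ x\in X,\ y\in Y .
$$

By the triangle inequality, $s_i$ and $t_i$ then lie in different intervals. Hence $R_\varepsilon(X,Y)\ge R+1$.

# Chapter 3. An Event Based Restart Rule

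We first bound the drift since the last restart, using two vectors computed at that restart. We then show that these bounds have a small sum over the whole stream.

## 3.1 Multi-Step Error Bound

For times $s<t$, put $\Delta=A_t-A_s$ and $\delta=d_t-d_s$. Define

$$
a_X=\sum_{i=0}^T K_s^{(i)}\mathbf 1_X,\qquad \mu(u)=\frac{d_s(u)\,\delta(u)}{d_t(u)},\qquad Z_X(s,t)=\sum_u\mu(u)\,a_X(u)^2 .
$$

Define $a_Y$ and $Z_Y$ in the same way.

**Lemma 1 (Drift).** *For every filter,*

$$
\sum_{x\in X,\,y\in Y}|K_t(x,y)-K_s(x,y)|\le (T+1)\sqrt{Z_XZ_Y}.
$$

*Proof.* Walks of $G_s$ lose weight, and walks containing a new edge are added. We bound these two effects separately.

An old walk loses a fraction

$$
1-\prod_j\frac{d_s(v_j)}{d_t(v_j)}\le\sum_j\frac{\delta(v_j)}{d_t(v_j)}
$$

of its weight. The old walks of length $r$ from $x$ to $y$ with $v_j=u$ have total weight $K_s^{(j)}(x,u)\,d_s(u)\,K_s^{(r-j)}(u,y)$. Since $w_r\le1$, the total loss is at most

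$$
\sum_u\mu(u)a_X(u)a_Y(u)\le\sqrt{Z_XZ_Y}.
$$

Split each new walk just before its first new edge and just after its last one. Its initial part is an old walk ending at some node $u$. The weight of this part at time $t$ is at most $d_s(u)/d_t(u)$ times its weight at time $s$. The same holds for the final part. With $f=a_Xd_s/d_t$ and $g=a_Yd_s/d_t$, the total gain is therefore at most

$$
f^\top\Delta g+\sum_{j=0}^{T-2}(\Delta f)^\top K_t^{(j)}(\Delta g).\tag{3.1}
$$

We have $\sum_u\delta(u)f(u)^2\le Z_X$ and $\sum_u\delta(u)g(u)^2\le Z_Y$. By Cauchy–Schwarz, the first term of (3.1) is at most $\sqrt{Z_XZ_Y}$. Also,

$$
\|D_t^{-1/2}\Delta f\|_2^2\le\sum_u\frac{\delta(u)}{d_t(u)}\sum_v\Delta(u,v)f(v)^2\le Z_X,
$$

and likewise for $g$. Now $K_t^{(j)}=D_t^{-1/2}S_t^jD_t^{-1/2}$, where the normalised adjacency matrix $S_t=D_t^{-1/2}A_tD_t^{-1/2}$ has norm at most one. So each of the $T$ terms of (3.1) is at most $\sqrt{Z_XZ_Y}$. □

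**Theorem 2 (Error Certificate).** *For every filter and all $s<t$,*

$$
\boxed{\|L_t-L_s\|_{X,Y}\le \mathcal C(s,t):=\log\frac{\mathrm{vol}_t}{\mathrm{vol}_s}+\left(\frac{(T+1)\,\mathrm{vol}_t\sqrt{Z_XZ_Y}}{b\,pq}\right)^{1/2}.}
$$

*Proof.* Replacing $\mathrm{vol}_s$ by $\mathrm{vol}_t$ moves each logged entry by at most the first term. For $z,z'\ge0$,

$$
|\log\max(z,1)-\log\max(z',1)|\le\log(1+|z-z'|)\le|z-z'|^{1/2}.
$$

Apply this to the entries of $\mathrm{vol}_tK_t/b$ and $\mathrm{vol}_tK_s/b$, and use Lemma 1. □

## 3.2 A Budget for the Whole Stream

The next lemma is a quantitative form of Rayleigh monotonicity. Charging progress to a change in electrical energy is a familiar device, used for example in [13].

**Lemma 2 (Budget).** *For any times $s_0<s_1<\cdots$,*

$$
\sum_j Z_X(s_j,s_{j+1})\le e^2(T+1)^2\,p .
$$

*Proof.* Let $\beta=T/(T+1)$, and set

$$
B_t=D_t-\beta A_t,\qquad \varphi_t=\sum_{i\ge0}\beta^iK_t^{(i)}\mathbf 1_X,\qquad E_t=\mathbf 1_X^\top\varphi_t .
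$$

Then $B_t\varphi_t=\mathbf 1_X$, and (2.1) gives $0\le E_t\le(T+1)p$. For $s<t$, expanding the right-hand side shows that

$$
E_s-E_t=\varphi_t^\top(B_t-B_s)\varphi_t+(\varphi_s-\varphi_t)^\top B_s(\varphi_s-\varphi_t).
$$

Graph Laplacians are positive semidefinite. Hence $B_s\succeq(1-\beta)D_s$ and $B_t-B_s\succeq(1-\beta)\,\mathrm{diag}(\delta)$. Therefore

$$
E_s-E_t\ge\frac1{T+1}\sum_u\Big[\delta(u)\varphi_t(u)^2+d_s(u)\big(\varphi_s(u)-\varphi_t(u)\big)^2\Big]\ge\frac1{T+1}\sum_u\mu(u)\varphi_s(u)^2 .
$$

The last step minimises each bracket over the value of $\varphi_t(u)$.

Finally, $0\le a_X\le\beta^{-T}\varphi_s\le e\varphi_s$ entrywise. So $Z_X(s,t)\le e^2(T+1)(E_s-E_t)$, and the sum telescopes. □

## 3.3 Algorithm and Complexity Analysis

**Algorithm 1: CertifiedRestart**

**Input:** a stream, sets $X,Y$, a filter, and a tolerance $\varepsilon$.

1. Set $s=0$.
2. Compute and publish the block of $L_s$. Store $a_X$, $a_Y$, $d_s$ and $\mathrm{vol}_s$. Set $Z_X=Z_Y=0$.
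3. On the next event $t$, update the volume and the terms of $Z_X$ and $Z_Y$ at $u_t$ and $v_t$.
4. If $\mathcal C(s,t)>\varepsilon$, set $s=t$ and go to step 2. Otherwise go to step 3.

**Theorem 3 (Number of Restarts).** *For every stream and filter, Algorithm 1 keeps its error at most $\varepsilon$. The number of executions of step 2, and hence also $R_\varepsilon(X,Y)$, is at most*

$$
\boxed{\frac{60\,(T+1)^3}{\varepsilon^2}\cdot\frac{N}{\sqrt{pq}}.}
$$

*Proof.* The error claim is Theorem 2. At each restart after time zero, one of the two terms of $\mathcal C$ exceeds $\varepsilon/2$.

Since $\mathrm{vol}_0\ge\sqrt{pq}$, the first terms sum to at most $\log(2N/\sqrt{pq})\le N/\sqrt{pq}$. They account for at most $2N/(\varepsilon\sqrt{pq})$ restarts.

If the second term exceeds $\varepsilon/2$, then

$$
\sqrt{Z_XZ_Y}>\frac{\varepsilon^2pq}{8N(T+1)}.
$$

By Lemma 2 and Cauchy–Schwarz, the left-hand sides sum to at most $e^2(T+1)^2\sqrt{pq}$. This case occurs at most $8e^2(T+1)^3N/(\varepsilon^2\sqrt{pq})$ times.

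The initial computation adds $1\le2N/\sqrt{pq}$. The claim follows from $8e^2(T+1)^3+4\le60(T+1)^3$. □

**Remark (Practical computation and complexity).** Steps 3 and 4 use $O(1)$ arithmetic operations. Computing $a_X$ and $a_Y$ takes $O(TN)$ operations per restart.

The rule never reads the published block, so step 2 may publish a factorisation instead. If that is a best rank-$d$ approximation at time $s$, the triangle inequality keeps its error within $2\varepsilon$ of the current rank-$d$ optimum until the next restart.

# Chapter 4. Short Windows

For small or thin blocks, Theorem 3 can be improved when $T$ is well below $\log N$. The reason is that short walks from one node cannot be redirected very often.

## 4.1 Upper Bound

We use Hardy's inequality [14, Theorem 326]: for $1<\rho<\infty$, the averaging operator $(z_j)\mapsto(i^{-1}\sum_{j\le i}z_j)_i$ has norm at most $\rho'=\rho/(\rho-1)$ on $\ell^\rho$.

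The matrix $(1/\max(i,j))$ is entrywise at most this operator plus its transpose. Its norm on $\ell^\rho$ is therefore at most $\rho+\rho'$.

**Lemma 3 (Exposure of One Node).** *Suppose $T\le\frac12\log(2N)$, and let $\Lambda=(2e\log(2N)/T)^T$. Define*

$$
\alpha_t(x)=\sum_{i=0}^{T-1}\big[K_t^{(i)}(x,u_t)+K_t^{(i)}(x,v_t)\big].
$$

*Then $\sum_t\alpha_t(x)\le T\Lambda$ for every $x\in X\cup Y$.*

*Proof.* The final network has $2N$ half-edges. At each node, rank its half-edges in order of arrival, starting with those of $G_0$. If the half-edges of ranks $j$ and $j'$ are both present, the node has degree at least $\max(j,j')$.

Let $\mathsf H$ be the matrix on half-edges whose entry is $1/\max(j,j')$ for half-edges of ranks $j,j'$ at the same node, and zero otherwise. Let $\mathsf J$ exchange the two halves of every edge. Let $\xi$ be the indicator vector of the first half-edge at $x$.

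Take a walk of length $i$ in $G_t$ from $x$ to an endpoint of event $t$. Put the first half-edge at $x$ before it, and the new half-edge at that endpoint after it. The weight of the walk is at most the product of the corresponding $i+1$ entries of $\mathsf H$. The last half-edge determines $t$, so

$$
\sum_t\big[K_t^{(i)}(x,u_t)+K_t^{(i)}(x,v_t)\big]\le\|\mathsf H(\mathsf J\mathsf H)^i\xi\|_1\le(2N)^{1/\rho'}(\rho+\rho')^{i+1}.
$$

The second step uses Hölder's inequality. Choose $\rho'=\log(2N)/T\ge2$. For $i<T$, the right-hand side is at most $e^T(2\rho')^T=\Lambda$. □

**Theorem 4 (Short Windows, Upper Bound).** *Let $m=\max(p,q,\sqrt N)$. For every filter with $T\le\frac12\log(2N)$,*

$$
R_\varepsilon(X,Y)\le\frac{11\,T^2\Lambda\log(2N)}{\varepsilon^2}\cdot\frac Nm .
$$

*Proof.* An event can increase $K(x,y)$ only through walks that use the new edge. Hence $K_t(x,y)\le K_{t-1}(x,y)+\alpha_t(x)\alpha_t(y)$, and

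$$
L_t(x,y)-L_{t-1}(x,y)\le\log\frac{\mathrm{vol}_t}{\mathrm{vol}_{t-1}}+\log\big(1+2N\alpha_t(x)\alpha_t(y)\big).
$$

The last term is at most $2N\alpha_t(x)\alpha_t(y)$. It is also at most $\sqrt{2N}\,(\alpha_t(x)+\alpha_t(y))/2$.

By (2.1), $\sum_y\alpha_t(y)\le2T$. Sum the last term over $t$ and average it over the block. By Lemma 3, the result is at most

$$
\min\Big(\frac{4NT^2\Lambda}{q},\ \frac{4NT^2\Lambda}{p},\ \sqrt{2N}\,T\Lambda\Big)\le\frac{4T^2\Lambda N}{m}.
$$

The total decrease of an entry exceeds its total increase by at most $\log(2N)$. Thus the total variation over time, averaged over the block, is at most

$$
8T^2\Lambda N/m+3\log(2N)\le10T^2\Lambda N/m .
$$

Here we used $T\Lambda\ge2e\log(2N)$ and $m\le2N$.

Now restart whenever the block has moved by more than $\varepsilon$ since the last restart. By (2.1), each restart consumes at least $\varepsilon^2/\log(2N)$ of the average variation. Adding the initial computation gives the bound. □

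**Remark (Bounded degree).** Suppose all degrees are at most a constant $d\ge2$. Then $K_t(x,y)$ changes only at the at most $2d^{T+1}$ events that touch a node within distance $T$ of $x$ in the final network. The last step of the proof gives $R_\varepsilon(X,Y)=N^{o(1)}$ for every block, when $\varepsilon$ is fixed and $T=o(\log N)$.

## 4.2 Lower Bound

**Theorem 5 (Short Windows, Lower Bound).** *Use the uniform filter with $T\ge4$. Let $p\le q$ and $m=\max(q,\sqrt N)$, and suppose*

$$
R=\Big\lfloor\frac{N}{400\,bT^3m}\Big\rfloor\ge1 .
$$

*Then some stream of simple graphs with $N$ edges has $R$ switches. It has at most $2p+q+3\sqrt N+3$ nodes, all present at time zero.*

*Proof.* Let $c=\lceil p/R\rceil$ and $\kappa=84T^3R$. Then $p\le cR\le p+R\le2m$ and $\kappa\le\sqrt N$.

The initial network has three parts:

- a node $u$ joined to $X$ and to $R$ bundles of $c$ *relay* nodes;
- a node $v$ joined to $Y$;
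- a separate simple graph, the *pool*, on $\lceil2\sqrt N\rceil$ nodes.

In round $i$, first *open* bundle $i$ by joining its relays to $v$. Then *close* it by joining each of its relays to $\kappa$ pool nodes.

The edges not inside the pool number $p+q+2cR+cR\kappa\le170T^3Rm\le N/2$. Give the pool exactly enough edges to make the total $N$, leaving no node isolated. Then $N\le\mathrm{vol}_t\le2N$ at all times.

After an opening, the walks $x,u,z,v,y$ through the open relays $z$ give

$$
K(x,y)\ge\frac{c}{2T\,d(u)d(v)}\ge\frac1{12TRm},\tag{4.1}
$$

because $d(u)\le2cR$ and $d(v)\le3m$. In particular, $M(x,y)\ge21$.

Closing the bundle changes neither $d(u)$ nor $d(v)$. Afterwards, every walk from $x$ to $y$ steps from $u$ to a closed relay $z$, and later steps from a closed relay $z'$ to $v$. For a given length, there are at most $T^2$ choices for the positions of these steps.

By (2.1), the initial parts have total weight at most $1/d(u)$, and the final parts at most $1/d(v)$. The middle parts, summed over $z$ and $z'$, have total weight at most $cR/\kappa$. Hence

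$$
K(x,y)\le\frac{T^2cR}{\kappa\,d(u)d(v)}=\frac1{42}\cdot\frac{c}{2T\,d(u)d(v)}.
$$

Comparing with (4.1), and allowing a factor two for the volume, $M(x,y)$ falls by a factor of at least $21>e^3$. Each round is therefore a switch. □

# Chapter 5. Long Windows

We now steer the walk through a tree by the order in which edges arrive. This idea appears for directed graphs in [9, 12]. In an undirected graph, the walk can turn back, and old branches compete with new ones.

To overcome this, we attach branches along a path, starting from its far end. A walk entering the path then meets the newest branch first. Throughout this chapter, $k\ge16$ is an integer and $\ell=\lceil\log_kN\rceil$.

## 5.1 Redirecting and Trapping the Walk

**Lemma 4 (Antenna).** *Let $|X|=p$ and $kp\le Q\le N$. There is a growing simple graph that contains $X$ from the start, has degrees at most $2k$, and has at most $3k\ell Q$ edges. It passes through a sequence of stages. Each stage has its own set of $W$ nodes of degree one, called ports, and:*

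*(i) $\sqrt{pQ}/k\le W\le\sqrt{kpQ}$, and the total number of ports lies in $[Q/k^2,Q]$;*

*(ii) in each stage, for every $x\in X$ and every port $u$ of that stage, the walk from $x$ reaches $u$ within $3k^2\ell$ steps, and before any other port, with probability at least $4^{-\ell}/(2kW)$.*

*Proof.* Let $g\ge0$ be least with $k^g\ge p$. Let $h\ge0$ be greatest with $k^{g+2h}\le Q$. Then $g+2h\le\ell$.

Begin with a butterfly. It has layers $0,\dots,g$, each indexed by the strings of $g$ digits in base $k$. A node of layer $j-1$ is joined to the $k$ nodes of layer $j$ that agree with it outside digit $j$. Place $X$ in layer $0$. Join each node of layer $g$ by one edge to its own *hub* of level $0$.

Each hub of level $j<h$ has $k$ *spines*. These are paths of length $k$ that start at the hub and are otherwise disjoint. The node at position $i\in\{1,\dots,k\}$ of a spine will be joined by one edge, a *rung*, to its own hub of level $j+1$.

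The *type* of a hub is the sequence of positions that leads to it. The ports are the hubs of level $h$. They have $k^h$ types, with $W=k^{g+h}$ ports of each type. This gives (i). The number of edges is

$$
gk^{g+1}+k^g+2k^g\sum_{j=1}^hk^{2j}\le(k\ell+4)Q\le3k\ell Q .
$$

All edges except the rungs are present initially. There is one stage for each port type, taken in decreasing lexicographic order. A stage begins by inserting the missing rungs that lead to its ports.

Consider the stage $(i_1,\dots,i_h)$ and a hub of type $(i_1,\dots,i_j)$ with $j<h$. Write $i=i_{j+1}$. On the spines of this hub, the rung at position $i$ is present, and no rung at an earlier position is.

Start the walk at the hub. Stop it when it crosses the hub's parent edge or reaches position $i$ on some spine. The $k$ spine segments have total conductance $k/i\ge1$, so the second outcome has probability at least $1/2$.

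The expected duration is at most $i^2\le k^2$, by comparison with a reflecting simple random walk. By Markov's inequality, position $i$ is reached within $4k^2$ steps with probability at least $1/4$. The spines are equally likely, and the next step takes the rung with probability at least $1/3$. So each specified next hub of the current type is reached within $5k^2$ steps with probability at least $1/(12k)$.

From $x$, the walk goes straight through the butterfly to a specified level-$0$ hub with probability at least $(2k)^{-g-1}$. Multiplying, it reaches a specified current port with probability at least

$$
\frac{2^{-g}12^{-h}}{2kW}\ge\frac{4^{-\ell}}{2kW},
$$

in at most $g+1+5k^2h\le3k^2\ell$ steps. □

Property (ii) is unaffected by anything attached to the ports.

A *bridge* is a path with $2\ell$ interior nodes. To *close* it, make each interior node the root of its own complete $k$-ary tree of depth $j_0=\lceil\log_kT\rceil+2$. Each tree has at most $2k^3T$ edges, so a closed bridge has at most $5k^3\ell T$ edges.

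**Lemma 5 (Closed Bridges).** *If every walk from $x$ to $y$ must pass through all interior nodes of some closed bridge, then $M(x,y)\le2$.*

*Proof.* Inside one of the trees, consider $k^{-\mathrm{depth}}$, stopped when the walk reaches the root. Its expected increment is zero except at leaves. There it is at most $k^{1-j_0}\le1/(kT)$. A walk at depth one therefore returns to the root within $T$ steps with probability at most $2/k$.

From the root, the first step is along the bridge with probability $2/(k+2)$. So the probability of using any bridge edge within $T$ steps is at most $4/k$.

Apply the strong Markov property at the first visits to the first $2\ell$ distinct interior nodes of closed bridges. The probability of reaching $y$ within $T$ steps is at most $(4/k)^{2\ell}\le k^{-\ell}\le1/N$. Hence $K(x,y)\le1/N$. □

## 5.2 Lower Bound

**Theorem 6 (Long Windows, Lower Bound).** *Fix $\eta\in(0,1)$ and $b$. Put $k=\lceil64^{8/\eta}\rceil$ and $C_\eta=14k^2$. Let $N$ be sufficiently large, and suppose*

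$$
p,q\le N^{1-\eta},\qquad C_\eta\log N\le T\le N^{\eta/6},\qquad w_r\ge N^{-\eta/6}\ \text{ for }1\le r\le C_\eta\log N .
$$

*Then some stream of simple graphs with $N$ edges and degrees at most $2k$ has at least $N^{1-\eta}/\sqrt{pq}$ switches.*

*Proof.* Set

$$
Q=\frac{N}{12k^3\ell T},\qquad F=42\,b\,64^\ell N^{\eta/6},\qquad c=\lfloor F\sqrt{pq}\rfloor .
$$

Since $64^{2\ell}\le64^2N^{\eta/4}$, we have $TF^2=O(N^{3\eta/4})$. For large $N$, it follows that

$$
\frac{Q}{2k^2F^2}\ge N^{1-\eta}\ge\max(p,q).\tag{5.1}
$$

Build disjoint antennas for $X$ and $Y$, with $W_X$ and $W_Y$ ports per stage. By (5.1) and Lemma 4(i), $c\le\min(W_X,W_Y)$.

Divide the ports of each stage into as many groups of size $c$ as possible. Over all its stages, each antenna then has at least

$$
\frac{Q}{2k^2c}\ge\frac{N^{1-\eta}}{\sqrt{pq}}
$$

groups.

In each round, take the next group of each antenna, advancing to the next stage when necessary. Match the two groups by $c$ new bridges. Then close these bridges. Continue until one antenna has no group left.

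There are at most $Q$ bridges. So these parts have at most $6k\ell Q+5k^3\ell TQ\le N/2$ edges. A separate cycle, present from time zero, brings the total to $N$. It also ensures $\mathrm{vol}_t\ge N$.

Consider the moment when the $c$ bridges of a round are complete and not yet closed. Follow a walk from $x$ to a port as in Lemma 4(ii), cross its bridge directly, and then follow in reverse a similar walk from $y$. The length is at most

$$
6k^2\ell+2\ell+1\le7k^2\ell\le C_\eta\log N .
$$

Different choices give different walks. The ports in use and the interior nodes have degree two. Hence

$$
K(x,y)\ge N^{-\eta/6}\,c\cdot\frac{4^{-\ell}}{4kW_X}\cdot2^{-2\ell}\cdot\frac{4^{-\ell}}{4kW_Y}\ge\frac{N^{-\eta/6}\,64^{-\ell}\,c}{16k^3Q\sqrt{pq}}\ge\frac{41b}{N}.
$$

The last step uses $16k^3Q\le N$ and $c\ge\frac{41}{42}F\sqrt{pq}$.

Thus $M\ge41$ on the whole block. After the bridges are closed, Lemma 5 gives $M\le2$ there. Since $41/2>e^3$, every round is a switch. □

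**Remark (Decaying filters).** The uniform filter satisfies the hypothesis on $w_r$. For large $N$, so does the exponential filter $w_r\propto e^{-\gamma(r-1)}$ of [1], for any fixed $0<\gamma\le\eta/(7C_\eta)$. A small constant decay rate therefore does not remove the instability.

# Chapter 6. Consequences

**Proof of Theorem 1.** If $T=o(\log N)$, then

$$
\log\Lambda=T\log\big(2e\log(2N)/T\big)=o(\log N).
$$

Theorems 4 and 5 give the first case. In the second case, Theorem 3 gives the upper bound. For each fixed $0<\eta\le\eta_0$, Theorem 6 applies once $N$ is large, which gives the lower bound. □

## 6.1 The Whole Matrix

**Corollary 1.** *Use the uniform filter with $T\ge4$, and let $\varepsilon\le1/3$. Suppose $n\ge60$ and $n\le N\le n^2/100$. Over streams on a set $V$ of $n$ nodes, all present initially,*

$$
\frac{1}{400\,bT^3}\cdot\frac Nn\ \le\ \max R_\varepsilon(V,V)\ \le\ \frac{60(T+1)^3}{\varepsilon^2}\cdot\frac Nn .
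$$

*Proof.* The upper bound is Theorem 3. For the lower bound, apply Theorem 5 with $p=q=\lceil n/5\rceil$. If $R=0$, there is nothing to prove.

Otherwise the construction uses at most $n$ nodes. Put the spare nodes in the pool, which has more than enough edges to leave none isolated. By symmetry of $L$, each switch moves the whole matrix by at least $3\sqrt2/5>2\varepsilon$ in $\|\cdot\|_{V,V}$. Hence $R_\varepsilon(V,V)\ge R+1$. □

## 6.2 The Row of One Node

Here $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log n$.

**Corollary 2.** *Fix $\eta\in(0,1/2]$, $\varepsilon$ and $b$. Consider streams with at most $n$ nodes and $N=\lceil n^{1+\eta}\rceil$ edges. Use the uniform filter, with $p=1$ and $q=\lceil n/2\rceil$.*

*(i) If $T=o(\log n)$, then $n^{\eta+o(1)}$ restarts suffice.*

*(ii) If $C_\eta\log N\le T\le(\log n)^{O(1)}$, then some stream of simple graphs needs $\widetilde\Omega(\sqrt n)$ restarts. On this stream, any algorithm that stores the row explicitly with error at most $\varepsilon$ makes $\widetilde\Omega(n^{3/2})$ writes. Algorithm 1 uses $\widetilde O(n^{3/2+2\eta})$ operations on every stream.*

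*Proof.* Part (i) follows from Theorem 4.

For (ii), take $k$ as in Theorem 6. Build an antenna for the single node $x$, with $Q=n/(30k^3\ell T)$. It has $W\ge\sqrt Q/k$ stages, each with $W$ ports. Make $Y$ the leaves of a star with centre $v$. In each stage, join all current ports to $v$ by bridges, and then close them.

A separate pool on $\lceil2\sqrt N\rceil$ nodes brings the number of edges to $N$. For large $n$, there are at most $n$ nodes and $\mathrm{vol}_t\ge N$. Counting walks as in Theorem 6, with $d(v)\le n$, the open bridges give

$$
K(x,y)\ge\frac{16^{-\ell}}{4kTn}\ge\frac{41b}{N},
$$

since $16^\ell\le16N^{\eta/12}$. By Lemma 5, every stage is a switch.

Suppose $j$ stored entries are unchanged during a switch. The triangle inequality gives $3\sqrt j\le2\sqrt q$. So at least $5q/9$ entries are rewritten in each switch.

Finally, one row can be computed in $O(TN)$ operations. Theorem 3 then bounds the total cost of Algorithm 1 by $O(T^4N^2/\sqrt n)$. □

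# Chapter 7. Conclusion and Future Work

Under edge insertions, the drift of the logged DeepWalk matrix can be certified with constant work per event between restarts. Restarting on this certificate is worst-case optimal up to a factor $N^{o(1)}$ in the long-window range of Theorem 1. It is optimal up to a constant for the whole matrix in the range of Corollary 1, when $T$, $b$ and $\varepsilon$ are fixed.

Several cases are not settled here. We do not determine the exponent for $T\le3$ or for $T=\Theta(\log N)$. For windows polynomial in $N$, the factor $(T+1)^3$ leaves a polynomial gap. In particular, we do not know whether the whole matrix of a sparse growing network needs only polylogarithmically many restarts for every window. The upper bounds also rely on undirected edges and on the absence of deletions.

Our lower bounds count changes of the published matrix. They do not bound the running time of a method that keeps its output implicitly, as the online stage of ATNMF does. They are also worst-case statements, and we have run no numerical experiments. Measuring how often the certificate triggers on recorded event streams is a natural next step.
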